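# Rigidity of hyperplane rounding and Unique Games hardness of max hypergraph cut with limited unbalance

Claude

*Autonomous unpublished manuscript*

**Abstract** Max Hypergraph Cut with Limited Unbalance (MHC-LU) asks for a heaviest cut of a weighted hypergraph among the cuts whose sides differ in size by at most $\tau|V|$. On graphs, the known approximation ratios tend to the Goemans–Williamson constant $\alpha=0.87856\ldots$ as $\tau\to1$. We prove, assuming the Unique Games Conjecture (UGC), that for every $\tau<1$ some ratio strictly below $\alpha$ is NP-hard to achieve. The reason is an unconditional rigidity theorem: among the rounding schemes that use the biases and Gaussian projections of a semidefinite solution, hyperplane rounding is the only one that attains $\alpha$ on every edge, up to exchanging the two sides. Assuming UGC, it also follows that every $\tau<1$ rules out the ratio $0.91226\ldots$ on almost 2-colourable 3-uniform hypergraphs, and that a Boolean constraint satisfaction problem with finitely many constraint types, one of them the cut constraint, is strictly harder than Max Cut unless hyperplane rounding already attains $\alpha$ on it.

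**Keywords** max hypergraph cut with limited unbalance, hyperplane rounding, Gaussian noise stability, hardness of approximation

**MSC(2010)** 68Q17, 90C22, 90C27, 60E15

## 1 Introduction

A *weighted hypergraph* consists of a finite vertex set $V$, a family $E$ of subsets of $V$ of size at least two, called *edges*, and weights $\omega:E\to\mathbb R^+$. A partition $V=V_1\cup V_2$ *cuts* the edges that have a vertex in each part, and its *weight* is the total weight of these edges. For $0\le\tau\le1$, we call it a *$\tau$-partition* if $||V_1|-|V_2||\le\tau|V|$. The problem MHC-LU, studied by Xu et al. [21], is to find a $\tau$-partition of maximum weight. Throughout, the unbalance parameter $\tau$ is a constant.

For graphs and $\tau=1$ this is Max Cut. The hyperplane rounding of Goemans and Williamson [12], applied to a semidefinite programming (SDP) relaxation, has ratio
$$\alpha=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}=0.87856\ldots.$$
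Assuming Khot's UGC [14], every larger ratio is NP-hard to achieve [15, 17]. A proof of UGC has recently been announced [18]. We keep it as an explicit hypothesis.

For graphs and $\tau=0$ the problem is Max Bisection. Using the Lasserre hierarchy, Raghavendra and Tan [20] obtained the ratio $0.85$. Austrin et al. [2] obtained $0.8776$ and conjectured that $\alpha-\epsilon$ is achievable for all $\epsilon>0$. Brakensiek et al. [7] gave computer-assisted evidence against this conjecture, namely an integrality gap and a dictatorship test of ratio below $0.87853$, but no hardness result.

For graphs and $0<\tau<1$ the problem is Max Cut with Limited Unbalance (MC-LU). It reduces to Max Bisection by adding isolated vertices. Galbiati and Maffioli [11] and Xu et al. [21] gave ratios that tend to $\alpha$ as $\tau\to1$ but stay below it. Austrin and Stanković [3] proved Unique Games hardness below $\alpha$ for a different problem, in which the two sides have prescribed unequal sizes.

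For general hypergraphs, the ratios of Xu et al. [21] range from $0.6271$ at $\tau=0$ to $0.7524$ at $\tau=1$. For 2-colourable 3-uniform hypergraphs and $\tau=1$, hyperplane rounding cuts a fraction $\frac3{2\pi}\arccos(-\frac13)=0.91226\ldots$ of the weight [22]. By continuity it loses only $o(1)$ when a fraction $1-o(1)$ can be cut.

The algorithms for $\tau<1$ all modify hyperplane rounding to control the sizes of the parts, and all pay for the modification. Xu et al. [21] asked what the Lasserre hierarchy can achieve for MHC-LU. We show that, under UGC, some payment is unavoidable for every algorithm, however weak the balance requirement is. Our results are as follows.

- **Rigidity** (Theorem 5.2, unconditional). Suppose a rounding scheme sees the bias $\langle v_0,v_i\rangle\in(-1,1)$ of each vertex and any finite number of Gaussian projections of its vector. If it cuts every graph edge with probability at least $\alpha$ times its SDP contribution, then it is hyperplane rounding, up to exchanging the two sides. Only edges that satisfy the triangle inequalities are needed. The statement also holds in the limit for schemes whose ratios tend to $\alpha$.

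- **Every unbalance limit is costly** (Theorem 6.3). Assume UGC. For each $\tau<1$ there is $\delta>0$ such that approximating MC-LU within $\alpha-\delta$ is NP-hard. This remains so if the algorithm may output a $\tau'$-partition, for any fixed $\tau'<1-\alpha(1-\tau)$. The same holds for almost 2-colourable 3-uniform hypergraphs, with the ratio $0.91226\ldots-\delta$ in place of $\alpha-\delta$.

- **A dichotomy** (Theorem 6.4). Assume UGC, and consider a Boolean constraint satisfaction problem with finitely many constraint types, including the cut constraint. Either hyperplane rounding, keeping the better of an assignment and its complement, attains $\alpha$, or some ratio below $\alpha$ is NP-hard. In particular, MHC-LU with edges of size 2 allowed is as approximable as Max Cut exactly when $\tau=1$ and no edge has size above 3 (Corollary 6.5).

**Table 1** The new hardness results for MC-LU compared with the previous results (hardness assumes UGC)

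| | $0\le\tau<1$ | $\tau=1$ |
|---|---|---|
| algorithms | at least $0.8776$, tending to $\alpha$ as $\tau\to1$ | $\alpha$ |
| previous hardness | $\alpha+\epsilon$ | $\alpha+\epsilon$ |
| new hardness | $\alpha-\delta(\tau)$ | – |

The constants $\delta$ come from compactness and are not explicit. No proof uses a computer.

The closest earlier rigidity statement is due to Mossel and Neeman [16, Theorem 1.12], building on Feige and Schechtman [9]. It says that a nearly optimal oblivious rounding agrees with a hyperplane on a uniformly random vector. Such a vector has bias close to zero, so this does not restrict the treatment of biased vertices, which is the freedom that the algorithms of [2, 20] exploit. The Gaussian instance behind that theorem cannot simply be given nonzero biases, because its edges then leave the critical angle or violate the triangle inequalities.

Our main technical step is an instance with small nonzero biases on which Borell's inequality [4] holds with no error term (Lemma 3.1). Its proof is a second variation argument in the spirit of Fuglede [10]. We then determine the distribution of the hyperplane and propagate the conclusion to all biases. Describing instances by distributions of biased configurations, and passing to threshold functions, follows Austrin [1] and Brakensiek et al. [7]. The latter paper also contains a rough small-bias analysis for bisections with negated variables. The reduction from Unique Games is the standard one of [1, 15, 19].

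Section 2 defines rounding schemes. Section 3 treats edges with small biases, Section 4 determines the distribution of the hyperplane, and Section 5 completes the proof of rigidity. Section 6 derives the hardness results and lists some questions. Lemma 3.1 is proved in the Appendix.

## 2 An SDP relaxation and its rounding schemes

We encode a partition by signs $x_i\in\{-1,1\}$. A *payoff* is a function $P:\{-1,1\}^\ell\to[-1,1]$, extended multilinearly to $[-1,1]^\ell$. The payoff $\mathrm{Cut}_\ell$ is $0$ on the two constant strings and $1$ elsewhere.

Given weighted constraints $e$ with payoffs $P_e$, the basic SDP relaxation [19] has unit vectors $v_0$ and $v_i$ $(i\in V)$, and a distribution $D_e$ on the assignments to the variables of each $e$:
$$\max\ \sum_e\omega_e\,\mathbb E_{D_e}P_e\quad\text{s.t.}\quad \langle v_0,v_i\rangle=\mathbb E_{D_e}x_i,\quad \langle v_i,v_j\rangle=\mathbb E_{D_e}x_ix_j\quad(i,j\in e).\tag{2.1}$$
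For an edge of size 2, the existence of $D_e$ amounts to the triangle inequalities on $v_0,v_i,v_j$.

A *configuration* is a distribution $D$ on $\{-1,1\}^\ell$ whose *biases* $\mu_i=\mathbb E x_i$ lie in $(-1,1)$. A *test* is a pair $(P,D)$ of the same arity. A *rule* is a measurable map $f:(-1,1)\times\mathbb R^d\to[-1,1]$, for some $d$, and we write $f_\mu=f(\mu,\cdot)$. A *scheme* $F$ is a jointly measurable random rule.

A scheme rounds a solution of (2.1) as follows. Draw the rule $f$. Apply a common, independent standard Gaussian matrix with $d$ rows to the unit vectors $(v_i-\mu_iv_0)/\sqrt{1-\mu_i^2}$, obtaining $G_i\in\mathbb R^d$. Then choose the signs independently, with means $f_{\mu_i}(G_i)$. The expected payoff on a test is
$$\mathrm{val}(F;P,D)=\mathbb E\,P\big(f_{\mu_1}(G_1),\dots,f_{\mu_\ell}(G_\ell)\big).$$
Here the $G_i$ are standard Gaussian vectors that have, in each coordinate, the correlation matrix of $D$. Schemes include outward rotations, $RPR^2$ rounding [8], threshold rounding, and the linear rounding and random perturbation of [21]. A mixture of two schemes is a scheme.

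For $t\in\mathbb R$ and a unit vector $a\in\mathbb R^d$, define the rule
$$h^{t,a}_\mu(x)=\operatorname{sgn}\big(t\mu+\sqrt{1-\mu^2}\,\langle a,x\rangle\big).$$
For a real random variable $t$, its value is
$$\mathrm{val}_t(P,D)=\mathbb E\,P\big(\operatorname{sgn}(t\mu_1+z_1),\dots,\operatorname{sgn}(t\mu_\ell+z_\ell)\big),$$
where $z$ is a centred Gaussian vector, independent of $t$, with the covariance matrix of $D$.

Let $N$ denote a standard normal variable and $\Phi$ its distribution function. Hyperplane rounding is the case $t=N$. Changing the sign of $t$ has the same effect, in distribution, as exchanging the two sides. We call $t$ *half-normal in modulus* if $|t|$ is distributed as $|N|$.

**The critical edges.** We treat two cases together:

- $k=2$, and $\theta\in(\pi/2,\pi)$ with $\theta/\pi$ irrational;
- $k=3$, and $\theta=\arccos(-1/3)$, for which $\theta/\pi$ is also irrational.

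The first case includes the angle $\theta^*$ that attains $\alpha$. Indeed $\tan(\theta^*/2)=\theta^*$, so if $\theta^*/\pi$ were rational then $\pi$ would be algebraic. Put
$$\rho=\cos\theta,\quad r=-\rho,\quad s=\sin\theta,\quad \kappa=1-\frac{2\theta}\pi,\quad \mathrm{sdp}_k=\frac k4(1-\rho),\quad \mathrm{hyp}_k=\frac k4(1-\kappa).$$
Thus $\mathrm{hyp}_2/\mathrm{sdp}_2=\alpha$ when $\theta=\theta^*$, while $\mathrm{sdp}_3=1$ and $\mathrm{hyp}_3=0.91226\ldots$.

Call $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ *admissible* if
$$|\mu_i+\mu_j|<1+\rho\quad\text{and}\quad|\mu_i-\mu_j|<1-\rho\qquad(i<j).$$
There is then a configuration $D(\boldsymbol\mu)$ with these biases and with $\mathbb Ex_ix_j=\rho$ for $i\ne j$. For $k=2$, the string $x$ has probability $(1+\mu_1x_1+\mu_2x_2+\rho x_1x_2)/4$. For $k=3$, the nonconstant string with $x_i=x_j=\pm1$ has probability $(1+\rho\pm(\mu_i+\mu_j))/4$.

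Let $K_f(\mu,\mu')=\mathbb Ef_\mu(G)f_{\mu'}(G')$, where $G$ and $G'$ have correlation
$$\tilde\rho(\mu,\mu')=\frac{\rho-\mu\mu'}{\sqrt{(1-\mu^2)(1-\mu'^2)}}.$$
For two entries of an admissible vector, $|\tilde\rho|<1$. A bar will denote the average over the pairs $i<j$. For $k\in\{2,3\}$ we have $\mathrm{Cut}_k(x)=\frac k4(1-\overline{x_ix_j})$, so
$$\mathbb E_{D(\boldsymbol\mu)}\mathrm{Cut}_k=\mathrm{sdp}_k,\qquad \mathrm{val}(F;\mathrm{Cut}_k,D(\boldsymbol\mu))=\frac k4\big(1-\mathbb E\overline K_f(\boldsymbol\mu)\big).\tag{2.2}$$
The quantity $K_{h^{t,a}}(\mu,\mu')$ is an even continuous function of $t$. By the formula of [12], its mean is $\kappa$ whenever $t$ is half-normal in modulus.

We write $\|\cdot\|$ for the Gaussian $L^1$ norm. The following result is due to Borell [4] and, in its stable form, to Mossel and Neeman [16, Theorem 1.4].

**Lemma 2.1.** *Let $G,G'$ be standard Gaussian vectors in $\mathbb R^d$ with correlation $\tilde\rho\in(-1,0)$, and let $f,g:\mathbb R^d\to[-1,1]$ be measurable. For a unit vector $a$, let $f^a(x)=\operatorname{sgn}(\langle a,x\rangle+b)$, with $b\in[-\infty,\infty]$ chosen so that $\mathbb Ef^a=\mathbb Ef$. Define $g^a$ likewise. Then*
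$$\Delta(f,g):=\mathbb Ef(G)g(G')-\mathbb Ef^a(G)g^a(G')\ge0 .$$
*For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$ and $\tilde\rho$, such that if $|\mathbb Ef|,|\mathbb Eg|\le1-\epsilon$ and $\Delta(f,g)\le\delta$, then $\|f-f^a\|+\|g-g^a\|\le\epsilon$ for some $a$.*

In [16] the indicators of two sets are approximated by functions $\Phi(\langle a,x\rangle+b)$ with a common $a$. Rounding these at $1/2$ gives parallel half-spaces and at most doubles the error. The statement for $[-1,1]$-valued functions follows by writing them as weak limits of $\{-1,1\}$-valued ones.

## 3 Bound on the expected contribution of an edge with small biases

We construct a distribution of critical edges on which no rule beats hyperplane rounding. Let $L$ be large and $\sigma=L^{-2}$. Let $Y\in\mathbb R^2$ have density proportional to
$$\sqrt{1-\sigma^2|Y|^2}\;e^{-|Y|^2/2}\quad\text{on the disc } |Y|\le L .$$
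Given $Y$, let $Z\in\mathbb R^2$ be centred Gaussian with covariance $I-\sigma^2YY^{\rm T}$. With $e_1=(1,0)$ and $e_2=(\rho,s)$, put
$$y_i=\langle Y,e_i\rangle,\quad z_i=\langle Z,e_i\rangle,\quad \mu_i=\sigma y_i,\quad p_i=(y_i,z_i)\qquad(i=1,2).$$
Given $Y$, the variables $z_i$ have variances $1-\mu_i^2$ and covariance $\rho-\mu_1\mu_2$, as an edge with biases $\mu_1,\mu_2$ requires.

The law of $(Y,Z)$ is unchanged when the same orthogonal map is applied to both vectors. So $p_1,p_2$ are exchangeable. Moreover, for every unit vector $a=(a_1,a_2)$, the direction of $a_1Y+a_2Z$ is uniform. Hence
$$\mathbb E\operatorname{sgn}\langle a,p_1\rangle\operatorname{sgn}\langle a,p_2\rangle=\kappa.\tag{3.1}$$

**Lemma 3.1.** *If $L$ is sufficiently large, then every measurable $\psi:\mathbb R^2\to[-1,1]$ satisfies*
$$\mathbb E\,\psi(p_1)\psi(p_2)\ge\kappa .$$
*Equality holds only if $\psi(p_1)=\operatorname{sgn}\langle a,p_1\rangle$ almost surely, for some unit vector $a$.*

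The proof is in the Appendix. Fix such an $L$, with $2/L<1+\rho$ and $L^{-2}<r$. Every vector in $[-1/L,1/L]^k$ is then admissible, and its pairs have $\tilde\rho<0$.

**Lemma 3.2.** *There is a distribution $\nu$ on $[-1/L,1/L]^k$ under which every pair of coordinates has the law of $(\mu_1,\mu_2)$. It has a density, which is positive on some cube $(-b_0,b_0)^k$.*

*Proof.* Only $k=3$ needs an argument. The density of $Y$ is a nonincreasing function of $|Y|$, so $Y$ is uniform on a disc of random radius $R\le L$. Let $\widehat Y$ be uniform on the sphere of radius $R$ in $\mathbb R^4$. Its projection to any plane is uniform on the disc of radius $R$, and so has the law of $Y$. Take unit vectors $\hat e_1,\hat e_2,\hat e_3\in\mathbb R^4$ with pairwise inner products $-1/3$, and let $\mu_i=\sigma\langle\widehat Y,\hat e_i\rangle$. These vectors are linearly independent, and the projection of $\widehat Y$ to their span has a density that is positive near $0$. □

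For a rule $f$, let $W(f)=\int\overline K_f\,d\nu$. On the strip $|y|\le L$ define
$$f^*(y,z)=\operatorname{sgn}\Big(\frac z{\sqrt{1-\mu^2}}+b(\mu)\Big),\quad\text{where }\mu=\sigma y\text{ and } 2\Phi(b(\mu))-1=\mathbb Ef_\mu .$$
Lemmas 2.1 and 3.1 give
$$W(f)=\mathbb Ef^*(p_1)f^*(p_2)+\mathbb E\Delta(f_{\mu_1},f_{\mu_2})\ge\kappa,\tag{3.2}$$
where $\Delta$ is taken at correlation $\tilde\rho(\mu_1,\mu_2)$. To describe near equality, let $\psi_t(y,z)=\operatorname{sgn}(t\sigma y+z)$ and $\psi_{\pm\infty}(y,z)=\pm\operatorname{sgn}y$, and put
$$d_1(f,t)=\mathbb E|f^*(p_1)-\psi_t(p_1)|,\qquad d_2(f,t,a)=\int_{-b_0}^{b_0}\|f_\mu-h^{t,a}_\mu\|\,d\mu .$$

**Theorem 3.3.** *Let $f^j$ be rules, of arbitrary dimensions, with $W(f^j)\to\kappa$. Then:*

(i) $\inf_{t\in\mathbb Q}d_1(f^j,t)\to0$.

(ii) *If $t_j$ is a bounded sequence and $d_1(f^j,t_j)\to0$, then $\inf_a d_2(f^j,t_j,a)\to0$.*

*Proof.* It suffices to prove each conclusion along a subsequence of any given subsequence.

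(i) We may assume that $(f^j)^*$ converges weak-$*$ to some $\psi$. The form $\mathbb E\psi(p_1)\psi(p_2)$ is continuous under bounded weak-$*$ convergence, because the density of $(p_1,p_2)$ is an $L^1$ limit of finite sums of products. By (3.2) and Lemma 3.1, $\psi=\operatorname{sgn}\langle a,\cdot\rangle$. Since $\psi$ is nondecreasing in $z$, it equals $\psi_t$ for some $t\in[-\infty,\infty]$. The convergence also holds in $L^1$, since $|(f^j)^*-\psi|=1-\psi(f^j)^*$. Finally, $\psi_t$ is an $L^1$ limit of functions $\psi_{t'}$ with $t'$ rational.

(ii) We may assume that $t_j\to t$. By (3.2) we may also assume that $\Delta(f^j_\mu,f^j_{\mu'})\to0$ for almost every $(\mu,\mu')\in(-b_0,b_0)^2$, and that
$$\mathbb Ef^j_\mu\to2\Phi\big(t\mu/\sqrt{1-\mu^2}\big)-1\in(-1,1)$$
for almost every $\mu\in(-b_0,b_0)$. Fix $\mu_0$ at which the means converge and for which $\Delta(f^j_{\mu_0},f^j_\mu)\to0$ for almost every $\mu$. Let $a_j$ minimize $\|f^j_{\mu_0}-h^{t,a}_{\mu_0}\|$.

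For almost every $\mu$, Lemma 2.1 gives unit vectors $a_j'$ with
$$\|f^j_{\mu_0}-h^{t,a'_j}_{\mu_0}\|+\|f^j_\mu-h^{t,a_j'}_\mu\|\to0 .$$
Thus $\|h^{t,a_j}_{\mu_0}-h^{t,a'_j}_{\mu_0}\|\to0$. This distance is a continuous function of the angle between $a_j$ and $a_j'$ that vanishes only at $0$. So the angle tends to $0$, and $\|f^j_\mu-h^{t_j,a_j}_\mu\|\to0$. Dominated convergence finishes the proof. □

## 4 Determining the distribution of the hyperplane

Call a sequence of schemes $F_j$ *optimal* if
$$\liminf_{j\to\infty}\mathrm{val}(F_j;\mathrm{Cut}_k,D(\boldsymbol\mu))\ge\mathrm{hyp}_k\quad\text{for every admissible }\boldsymbol\mu.\tag{4.1}$$
Fix such a sequence, and let $f^j$ now denote the random rule of $F_j$. By (2.2), condition (4.1) says that $\limsup\mathbb E\overline K_{f^j}(\boldsymbol\mu)\le\kappa$. Fatou's lemma and (3.2) show that $W(f^j)\to\kappa$ in mean.

Let $t_j$ be the first rational, in a fixed enumeration, that minimizes $d_1(f^j,\cdot)$ to within $1/j$. Choose $a_j$ in the same way from a countable dense set of unit vectors, to minimize $d_2(f^j,t_j,\cdot)$ to within $1/j$. These are random variables, and $\mathbb Ed_1(f^j,t_j)\to0$ by Theorem 3.3(i).

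Averaging over $\nu$ cannot distinguish the values of $t_j$, by (3.1). The pointwise inequalities (4.1) can.

**Lemma 4.1.** *The variables $|t_j|$ converge in distribution to $|N|$.*

*Proof.* Consider any subsequence along which $t_j$ converges in distribution to a variable $t$ in $[-\infty,\infty]$. For nonzero $\mu,\mu'\in(-b_0,b_0)$, let
$$c(\mu,\mu')=\mathbb E\operatorname{sgn}(t\mu+z)\operatorname{sgn}(t\mu'+z').$$
Here $(z,z')$ is centred Gaussian and independent of $t$, with variances $1-\mu^2$, $1-\mu'^2$ and covariance $\rho-\mu\mu'$.

Both $d_1(f^j,t_j)$ and the term $\mathbb E\Delta$ in (3.2) tend to $0$ in mean. It follows that $\mathbb E\overline K_{f^j}\to\overline c$ in $L^1(\nu)$. So $\overline c\le\kappa$ almost everywhere by (4.1), while $\int\overline c\,d\nu=\kappa$ by (3.1). By continuity, $\overline c=\kappa$ at every point of $(-b_0,b_0)^k$ with nonzero coordinates.

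In particular $c(\mu,\mu)=\kappa$. Letting $\mu\to0$ gives
$$\Pr(|t|=\infty)+\kappa\Pr(|t|<\infty)=\kappa,$$
so $t$ is finite almost surely. Hence $c$ is defined and continuous on all of $(-b_0,b_0)^2$, and
$$c(\mu,\mu')=\kappa\quad\text{for all }|\mu|,|\mu'|<b_0.\tag{4.2}$$
For $k=3$, this follows by evaluating $\overline c$ at $(\mu,\mu',\mu')$.

Fix $0<b<b_0$, and let $X=(bt+\sqrt{1-b^2}N_1,\,N_2)$, where $N_1,N_2$ are standard normal and $t,N_1,N_2$ are independent. Projecting $X$ on the directions of angles $\varphi$ and $\varphi+\theta$ gives the pair in the definition of $c(b\cos\varphi,b\cos(\varphi+\theta))$. By (4.2), the law of $\arg X$ on $\mathbb R/\pi\mathbb Z$ therefore gives mass $\theta/\pi$ to every arc of length $\theta$. Since $\theta/\pi$ is irrational, no Fourier coefficient of the indicator of such an arc vanishes. Hence this law is uniform, and $X_1/X_2$ is a standard Cauchy variable.

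Let $g$ be the density of $X_1$, which is bounded and continuous. The density of $X_1/X_2$ is the continuous function $x\mapsto\mathbb E[|N_2|\,g(xN_2)]$. Its value at $0$ is $1/\pi$, so $g(0)=1/\sqrt{2\pi}$. With $\lambda=b^2/(1-b^2)$, this reads
$$\mathbb Ee^{-\lambda t^2/2}=(1+\lambda)^{-1/2}.$$
The identity holds on an interval of values of $\lambda$. By analyticity and uniqueness of Laplace transforms, $t^2$ is distributed as $N^2$. □

In particular the $t_j$ are bounded in probability. Write
$$\mathrm{err}_j(\mu)=\mathbb E\|f^j_\mu-h^{t_j,a_j}_\mu\|.$$
By Theorem 3.3(ii), $d_2(f^j,t_j,a_j)\to0$ in probability. This gives the following.

**Corollary 4.2.** $\int_{-b_0}^{b_0}\mathrm{err}_j(\mu)\,d\mu\to0$.

## 5 Bounding $\mathrm{err}_j(\mu)$ for arbitrary biases

We now pass from small biases to large ones. Suppose that the neighbours of a vertex of bias $\mu$ have biases placed symmetrically around $\rho\mu$, and that they are rounded by a hyperplane. We show that the only best choice for the vertex is to follow the same hyperplane.

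**Lemma 5.1.** *Let $0<b\le1$ and suppose that $\int_{-b}^b\mathrm{err}_j\to0$. Then $\mathrm{err}_j(\mu)\to0$ for every $\mu$ with $|\mu|<\min\{1,b/r\}$.*

*Proof.* The vector $(\mu,\rho\mu)$, or $(\mu,\rho\mu,\rho\mu)$ when $k=3$, is admissible. Let $\mu'=\rho\mu+\xi$, where $\xi$ is independent of the rule and uniform on a symmetric interval. Take the interval so short that $|\mu'|<b$ and that $(\mu,\mu')$, or $(\mu,\mu',\mu')$, is always admissible.

Write $h=h^{t_j,a_j}$. Replacing $f^j_{\mu'}$ by $h_{\mu'}$ changes the expectations below by $o(1)$. By Lemma 4.1, both $\mathbb EK_h(\mu,\mu')$ and, when $k=3$, $\mathbb EK_h(\mu',\mu')$ tend to $\kappa$. Averaging (4.1) over $\xi$ therefore gives
$$\limsup_j\ \mathbb E\big[(f^j_\mu(G)-h_\mu(G))\,h_{\mu'}(G')\big]\le0,\tag{5.1}$$
where $G,G'$ have correlation $\tilde\rho(\mu,\mu')$.

Put $z=\sqrt{1-\mu^2}\langle a_j,G\rangle$ and $X=t_j\mu+z$, and define $X'$ in the same way from $\mu'$ and $G'$. Condition on the rule and on $G$. Gaussian regression gives
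$$X'-\rho X=\xi\Big(t_j-\frac{\mu z}{1-\mu^2}\Big)+\Big(s^2-\frac{\xi^2}{1-\mu^2}\Big)^{1/2}N,$$
with $N$ independent of $\xi$. The right side is symmetric about $0$ and has a positive density. So the conditional mean of $\operatorname{sgn}X'$ is $-w(t_j,z)\operatorname{sgn}X$, where
$$w(t_j,z)=\Pr\big(|X'-\rho X|<r|X|\ \big|\ t_j,z\big).$$
Since $(h_\mu-f^j_\mu)h_\mu=|h_\mu-f_\mu^j|$, inequality (5.1) says that
$$\mathbb E\big[|f^j_\mu(G)-h_\mu(G)|\,w(t_j,z)\big]\to0 .$$
The function $w$ is continuous, and positive when $X\neq0$. The $t_j$ are bounded in probability, and $z$ is a nondegenerate Gaussian independent of $t_j$. Hence $\sup_j\Pr(w(t_j,z)<\epsilon)\to0$ as $\epsilon\to0$, and $\mathrm{err}_j(\mu)\to0$. □

Start from Corollary 4.2, and apply Lemma 5.1 and dominated convergence alternately. Since $r<1$, finitely many steps cover $(-1,1)$. We have proved the rigidity theorem.

**Theorem 5.2.** *Let $(k,\theta)$ be as in Section 2, and let the schemes $F_j$, with random rules $f^j$, satisfy (4.1). Then there are random numbers $t_j$ and random unit vectors $a_j$ such that $|t_j|\to|N|$ in distribution and*
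$$\mathbb E\|f^j_\mu-h^{t_j,a_j}_\mu\|\to0\quad\text{for every }\mu\in(-1,1).$$

In particular, take $k=2$, $\theta=\theta^*$ and a constant sequence. A scheme that attains the ratio $\alpha$ on every edge produces the same distribution of unordered partitions as hyperplane rounding, on any finite set of unit vectors other than $\pm v_0$.

For the reductions we need a form with only countably many hypotheses.

**Corollary 5.3.** *Let $B\subset(-1,1)$ be countable and dense, and suppose that the inequality in (4.1) holds for all admissible $\boldsymbol\mu\in B^k$. Then there is a variable $t$, half-normal in modulus, such that along a subsequence*
$$\mathrm{val}(F_j;P,D)\to\mathrm{val}_t(P,D)$$
*for every test $(P,D)$ with biases in $B$.*

*Proof.* Let finite sets $B_j$ increase to $B$. After passing to a subsequence, $F_j$ has value at least $\mathrm{hyp}_k-1/j$ for all admissible $\boldsymbol\mu\in B_j^k$. Redefine $f^j_\mu$ as $f^j_{[\mu]}$, where $[\mu]$ is a nearest point of $B_j$.

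By Hermite expansion, changing the correlation from $\varrho$ to $\varrho'$ changes $\mathbb Ef(G)g(G')$ by at most $\sup_n|\varrho^n-\varrho'^n|$. This tends to $0$ as $\varrho'\to\varrho\in(-1,1)$. Admissibility is an open condition, so the new sequence is optimal. On each fixed test with biases in $B$, it eventually agrees with the old one.

Apply Theorem 5.2, and pass to a subsequence on which $t_j$ converges in distribution. The conclusion follows because $P$ is Lipschitz and the value of $h^{t,a}$ is continuous in $t$. □

## 6 The quality of approximation algorithms for MHC-LU

We first recall that, under UGC, a limitation of schemes is a limitation of all algorithms. We include the proof because we must control several quantities at once.

A Unique Games instance is a biregular bipartite graph on $U\cup U'$ with a permutation $\pi_{uw}$ of $[R]$ on each edge $uw$. A labelling $l$ satisfies $uw$ if $l(w)=\pi_{uw}(l(u))$. UGC states that for every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish *yes instances*, where a fraction $1-\zeta$ of the edges can be satisfied, from *no instances*, where at most a fraction $\zeta$ can.

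We use the following invariance principle [13, Section 3], which extends that of [17]. Fix a finite probability space $\Omega$, a Lipschitz function $\Psi$ on $\mathbb R^\ell$, and $\eta,\epsilon>0$. There is $\iota>0$ with the following property. Let $g_1,\dots,g_\ell:\Omega^R\to[-1,1]$ have all influences at most $\iota$, and variance at most $(1-\eta)^{2n}$ above each degree $n$. Write them as multilinear polynomials in orthonormal bases of the mean-zero functions on the factors. Then replacing the basis elements by independent standard Gaussians changes $\mathbb E\Psi(g_1,\dots,g_\ell)$ by at most $\epsilon$.

**Lemma 6.1.** *Fix finitely many tests $(P_i,D_i)$ and $\epsilon>0$. For sufficiently small $\zeta$ and any fixed $R$, a Unique Games instance can be turned in polynomial time into a finite set $\mathcal X$ and distributions $Q_i$ on tuples from $\mathcal X$ with the following properties. Write $\mathrm{val}_i(A)=\mathbb E_{Q_i}P_i(A(x_1),A(x_2),\dots)$.*

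(i) *For a yes instance, some $A:\mathcal X\to\{-1,1\}$ has $|\mathrm{val}_i(A)-\mathbb E_{D_i}P_i|\le\epsilon$ for all $i$.*

(ii) *For a no instance and every $A:\mathcal X\to[-1,1]$, some scheme $F$ has $|\mathrm{val}_i(A)-\mathrm{val}(F;P_i,D_i)|\le\epsilon$ for all $i$.*

*Proof.* Let $B$ be the set of biases of the tests, and let $\mathcal X=U'\times B\times\{-1,1\}^R$. If $D_i$ has biases $\mu_1,\dots,\mu_\ell$, sample from $Q_i$ as follows.

1. Choose $u\in U$ uniformly, and independent random neighbours $w_1,\dots,w_\ell$ of $u$.
2. Form strings $x^1,\dots,x^\ell\in\{-1,1\}^R$ from $R$ independent samples of $D_i$.
3. Independently, with probability $\eta$, replace each bit of each $x^n$ by a fresh bit of mean $\mu_n$.
4. Output the elements $(w_n,\mu_n,\pi_{uw_n}x^n)$, where $(\pi x)_{\pi(c)}=x_c$.

For (i), take $A(w,\mu,x)=x_{l(w)}$ for a best labelling $l$. The error is at most $2\ell(\zeta+\eta)$.

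For (ii), let $A_{w,\mu}$ be the average of $A(w,\mu,\cdot)$ over the noise of step 3. Let $g_{u,\mu}(x)$ be the mean of $A_{w,\mu}(\pi_{uw}x)$ over the neighbours $w$ of $u$. By multilinearity,
$$\mathrm{val}_i(A)=\mathbb E\,P_i\big(g_{u,\mu_1}(x^1),\dots,g_{u,\mu_\ell}(x^\ell)\big),$$
with the strings of step 2.

Call $u$ *bad* if some coordinate $c$ has influence above $\iota$ on some $g_{u,\mu}$, in the $\mu$-biased measure, and label such a $u$ by $c$. By convexity, $\pi_{uw}(c)$ has influence at least $\iota/2$ on $A_{w,\mu}$ for a fraction at least $\iota/2$ of the neighbours $w$. The influences of each $A_{w,\mu}$ sum to at most $1/\eta$. So each $w$ has at most $2|B|/(\eta\iota)$ coordinates of influence at least $\iota/2$, and we label $w$ by a random one of them. This labelling shows that
$$\Pr(u\text{ is bad})\le\frac{4|B|\zeta}{\eta\iota^2}.$$

Write $g_{u,\mu}$ as a multilinear polynomial in the variables $(x_c-\mu)/\sqrt{1-\mu^2}$. Let $f^u_\mu$ be this polynomial on $\mathbb R^R$, truncated to $[-1,1]$, and let $f^u_\mu=0$ for $\mu\notin B$. Let $F$ use $f^u$ for a uniformly random $u$. When $u$ is not bad, the invariance principle applies, with $\Omega$ the support of $D_i$ and $\Psi$ the composition of $P_i$ with truncation.

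Choosing $\eta$, then $\iota$, then $\zeta$ small enough makes all errors at most $\epsilon/2$. As $R$ is fixed, the probabilities in steps 2 and 3 can be made rational at a further cost of $\epsilon/2$. □

**Lemma 6.2.** *Let $\mathcal F$ be a class of schemes closed under mixtures. Fix finitely many tests $(P_i,D_i)$ and numbers $b_i$, and suppose that no $F\in\mathcal F$ has $\mathrm{val}(F;P_i,D_i)\ge b_i$ for all $i$. Then there is a probability vector $(\omega_i)$ such that*
$$\sum_i\omega_i\,\mathrm{val}(F;P_i,D_i)\le\sum_i\omega_ib_i\quad\text{for all }F\in\mathcal F.$$

*Proof.* The value vectors of $\mathcal F$ form a convex set disjoint from the orthant $\{x:x_i\ge b_i\text{ for all }i\}$. A separating functional is bounded below on the orthant, so its coefficients are nonnegative. If $\mathcal F$ is empty, any vector will do. □

We can now prove the main result on limited unbalance. The idea is that hyperplane rounding distorts a bias $\mu$ into $\frac2\pi\arcsin\mu$. This can shrink the smaller side by the factor $\alpha$, and by rigidity no scheme can prevent it for free.

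**Theorem 6.3.** *Assume UGC. Let $(k,\theta)$ be as in Section 2, let $0\le\tau<1$, and let $\tau\le\tau'<1-\alpha(1-\tau)$. There is $\delta>0$ such that, for every $\epsilon>0$, it is NP-hard to distinguish the following cases for a $k$-uniform hypergraph of total weight 1:*

(i) *some $\tau$-partition has weight at least $\mathrm{sdp}_k-\epsilon$;*

(ii) *every $\tau'$-partition has weight at most $\mathrm{hyp}_k-\delta$.*

*In particular, taking $k=2$ and $\theta=\theta^*$, for every $\tau<1$ it is NP-hard to approximate MC-LU within some ratio strictly below $\alpha$.*

*Proof.* **Step 1: the balance.** If $t=|N|$ and $z$ has variance $1-\mu^2$, then $\mathbb E\operatorname{sgn}(t\mu+z)=\frac2\pi\arcsin\mu$. Let $\mu_-=\cos\theta^*$ and $\mu_+\in(\tau,1)$. Define $q\in(0,1)$ and $\beta$ by
$$q\mu_-+(1-q)\mu_+=\tau,\qquad \beta=\tfrac2\pi\big(q\arcsin\mu_-+(1-q)\arcsin\mu_+\big).$$
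As $\mu_+\to1$,
$$1-\beta\to\frac{1-\tau}{1-\cos\theta^*}\cdot\frac{2\theta^*}\pi=\alpha(1-\tau).$$
So we can fix $\mu_+$ and $\tau''$ with $\tau'<\tau''<\beta$. Let $\mathcal F$ be the class of schemes with
$$\mathrm{bal}(F):=q\,\mathbb Ef_{\mu_-}+(1-q)\,\mathbb Ef_{\mu_+}\le\tau''.$$
Note that $\mathrm{bal}(F)$ is a convex combination of the values of two unary tests with payoff $P(x)=x$.

**Step 2: the orientation.** The *apex test* has payoff $\mathrm{Cut}_k(1,x_2,\dots,x_k)$. Its configuration is a bit of mean $\rho$ if $k=2$, and is uniform on $\{-1,1\}^2\setminus\{(1,1)\}$ if $k=3$. Its biases equal $\rho$, and so does $\mathbb Ex_2x_3$ when $k=3$. The mean payoff under this configuration is $\mathrm{sdp}_k$.

If $t$ is half-normal in modulus, then the value $\mathrm{val}_t$ of the apex test is
$$\mathrm{hyp}_k-\tfrac12\big(\mathbb E[2\Phi(t\rho/s)-1]-\kappa\big).$$
The expectation equals $\kappa$ when $t=|N|$. Since $\rho<0$, it is strictly larger if $\Pr(t<0)>0$. So the value reaches $\mathrm{hyp}_k$ only if $t\ge0$ almost surely.

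**Step 3: finitely many tests.** Let $B=(\mathbb Q\cap(-1,1))\cup\{\rho,\mu_-,\mu_+\}$. Enumerate the apex test and the tests $(\mathrm{Cut}_k,D(\boldsymbol\mu))$ with $\boldsymbol\mu\in B^k$ admissible.

Suppose that for every $j$ some $F_j\in\mathcal F$ has value at least $\mathrm{hyp}_k-1/j$ on each of the first $j$ tests. Corollary 5.3 gives a limit $t$, and Step 2 shows that $t$ is distributed as $|N|$. Then $\mathrm{bal}(F_j)\to\beta>\tau''$ along a subsequence, a contradiction.

By Lemma 6.2, there are therefore finitely many of these tests, a probability vector $(\omega_i)$ and $\delta>0$ with
$$\sum_i\omega_i\,\mathrm{val}(F;P_i,D_i)\le\mathrm{hyp}_k-2\delta\quad\text{for all }F\in\mathcal F.\tag{6.1}$$
After decreasing $\delta$, we may take the $\omega_i$ rational.

**Step 4: the hypergraph.** Let $0<\epsilon\le\min\{1/2,\ \delta/2,\ (\tau''-\tau')/9\}$. Apply Lemma 6.1 to the tests in (6.1) and the two unary tests. Let $Q$ be the mixture, with weights $q$ and $1-q$, of the two resulting distributions on $\mathcal X$. We may assume that $q$ is rational, by the choice of $\mu_+$.

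Put $M=\lceil3/\epsilon\rceil$ and $n=\lceil(M+1)|\mathcal X|/\epsilon\rceil$. The vertices are:

- $\lceil nQ(x)\rceil+M$ copies of each $x\in\mathcal X$;
- one *apex* vertex;
- $\lceil2\epsilon n\rceil+3$ or $\lceil2\epsilon n\rceil+4$ isolated vertices, whichever makes $|V|$ even.

Since $\epsilon n\ge7$, we have $n\le|V|\le(1+4\epsilon)n$.

The edge weights are the probabilities in the following experiment. Choose $i$ with probability $\omega_i$ and a tuple from $Q_i$. Replace each entry by an independent random copy, and add the apex if $i$ is the apex test. Condition on the $k$ vertices being distinct, an event of probability at least $1-\epsilon$.

Given a partition, name its sides so that the apex has sign $1$, and let $A(x)$ be the mean sign of the copies of $x$. The weight of the partition is within $\epsilon$ of $\sum_i\omega_i\mathrm{val}_i(A)$. The signs of all the copies sum to within $\epsilon n$ of $n\,\mathbb E_QA$.

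For a yes instance, take $A$ from Lemma 6.1(i). The weight is at least $\mathrm{sdp}_k-2\epsilon$. The signs of the copies and the apex sum to within $2\epsilon n+1$ of $\tau n$. The isolated vertices can be placed so that the total is the largest even integer not exceeding $\tau n$. This gives a $\tau$-partition.

For a no instance, take any $\tau'$-partition. Then
$$n\,\mathbb E_QA\le\tau'|V|+(2\epsilon n+6)+\epsilon n\le(\tau'+8\epsilon)n.$$
The scheme given by Lemma 6.1(ii) has $\mathrm{bal}(F)\le\tau'+9\epsilon\le\tau''$, so it lies in $\mathcal F$. By (6.1), the weight of the partition is at most $\mathrm{hyp}_k-2\delta+2\epsilon\le\mathrm{hyp}_k-\delta$. As $\epsilon$ is arbitrarily small, the theorem follows. □

Rigidity also decides which other constraints can be added to Max Cut at no cost. Let $\Lambda$ be a finite set of nonzero payoffs with rational values in $[0,1]$. Max-CSP$(\Lambda)$ is the problem of maximizing a nonnegative combination of payoffs from $\Lambda$, each applied to distinct variables.

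**Theorem 6.4.** *Suppose that $\mathrm{Cut}_2\in\Lambda$, and consider the following condition.*

(H) *There is a variable $t$, half-normal in modulus, such that $\mathrm{val}_t(P,D)\ge\alpha\,\mathbb E_DP$ for every test $(P,D)$ with $P\in\Lambda$.*

*If* (H) *holds, then hyperplane rounding of (2.1), keeping the better of the assignment and its complement, has expected ratio at least $\alpha-\epsilon$ for every $\epsilon>0$. If* (H) *fails, then, assuming UGC, it is NP-hard to approximate Max-CSP$(\Lambda)$ within some ratio strictly below $\alpha$.*

*Proof.* Suppose that (H) holds. Since $t\ne0$ almost surely, the inequality extends by continuity to distributions with some biases equal to $\pm1$. Hyperplane rounding gives $x_i=\operatorname{sgn}(t_0\mu_i+z_i)$ with $t_0$ standard normal. Couple $t$ with $t_0$, independently of $z$, so that $|t|=|t_0|$. Multiplying all the signs by $\operatorname{sgn}(tt_0)$ gives each constraint its value $\mathrm{val}_t$. Keeping the better of the two assignments does at least as well. The loss $\epsilon$ covers the accuracy of the SDP solution, since the optimum is at least a constant times the total weight.

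Now suppose that (H) fails, and take $k=2$ and $\theta=\theta^*$. Enumerate the tests $(P,D)$ with $P\in\Lambda$ and rational probabilities, together with the tests $(\mathrm{Cut}_2,D(\boldsymbol\mu))$ for rational admissible $\boldsymbol\mu$. Suppose that for every $j$ some scheme has value at least $\alpha\mathbb E_DP-1/j$ on each of the first $j$ tests. Corollary 5.3 then gives the inequality in (H) for all rational $D$, and continuity gives it for all $D$. This is a contradiction.

Lemma 6.2 thus yields finitely many tests, rational weights $\omega_i$ and $\delta>0$ such that every scheme has weighted value at most $\alpha c-\delta$, where $c=\sum_i\omega_i\mathbb E_{D_i}P_i$. In particular $c>0$. By Lemma 6.1 it is NP-hard to distinguish optimum at least $c-\epsilon$ from optimum at most $\alpha c-\delta+\epsilon$. Repeated variables are removed by taking copies, as in Step 4 above. For small $\epsilon$ the ratio is below $\alpha$. □

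**Corollary 6.5.** *Let $\Sigma$ be a set of edge sizes containing $2$, and let $0\le\tau\le1$. If $\tau=1$ and $\Sigma\subseteq\{2,3\}$, then MHC-LU with edge sizes in $\Sigma$ can be approximated within $\alpha-\epsilon$ for every $\epsilon>0$. In every other case, assuming UGC, some ratio strictly below $\alpha$ is NP-hard.*

*Proof.* The first claim holds because $\mathrm{Cut}_3$ is half the sum of three payoffs $\mathrm{Cut}_2$. If $\tau<1$, apply Theorem 6.3. Otherwise let $\ell\in\Sigma$ with $\ell\ge4$. Let $D$ be uniform on the strings of four bits with product $-1$, with the last bit repeated to reach length $\ell$. Then $\mathbb E_D\mathrm{Cut}_\ell=1$. The biases vanish and the first four bits are uncorrelated, so $\mathrm{val}_t(\mathrm{Cut}_\ell,D)=7/8<\alpha$ for every $t$. Apply Theorem 6.4. □

Theorem 6.4 also recovers, without computation but without their explicit bound, the result of Brakensiek et al. [6] that Max Di-Cut is harder than Max Cut under UGC. An undirected edge is a pair of opposite arcs, so $\mathrm{Cut}_2$ may be added to the problem. Let $D$ put mass $(1-\cos\theta^*)/2$ on $(1,-1)$, and split the rest equally between $(1,1)$ and $(-1,-1)$. For any $t$ that is half-normal in modulus, the outcomes $(1,-1)$ and $(-1,1)$ together have probability exactly $\alpha D(1,-1)$. The second has positive probability, so (H) fails.

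Three questions remain. First, how fast does the gap in Theorem 6.3 vanish as $\tau\to1$? Second, does the theorem hold for every $\tau'<1$? Third, our results do not determine the best ratio for MHC-LU with unrestricted edge sizes. Even without a balance constraint, rounding such edges appears to be delicate [5]. Is MHC-LU with $\tau<1$ strictly harder than Max Set Splitting, its case $\tau=1$?

## A Appendix: Proof of Lemma 3.1

We argue by contradiction as $L\to\infty$. A counterexample must be close to a half-plane. After rescaling, its difference from that half-plane converges to an infinitesimal rotation, and a suitable choice of the half-plane excludes this.

Let $\phi$ and $\phi_2$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^2$. The letters $c,C$ denote positive constants independent of $L$.

Write $p_1=p=(y,z)$ and $p_2=\rho p+sw$, so that $Y=(y,w_1)$ and $Z=(z,w_2)$. The matrix $I-\sigma^2YY^{\rm T}$ has determinant $1-\sigma^2|Y|^2$ and inverse $I+\sigma^2YY^{\rm T}/(1-\sigma^2|Y|^2)$. So the density of $(p,w)$ is proportional to $\phi_2(p)\phi_2(w)J_L(p,w)$, where
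$$J_L(p,w)=\mathbf 1_{\{|Y|\le L\}}\exp\Big(-\frac{\sigma^2(yz+w_1w_2)^2}{2(1-\sigma^2|Y|^2)}\Big).$$
The function $J_L$ is even in $w$, lies in $[0,1]$, and tends to $1$ locally uniformly. Moreover,
$$J_L(p,w)\ge\exp\big(-(|p|^2+|w|^2)/L^2\big)\quad\text{when }|Y|\le L.\tag{A.1}$$

Define the symmetric form
$$\mathcal B_L(\psi,\psi')=\iint\psi(p)\psi'(\rho p+sw)\phi_2(p)\phi_2(w)J_L\,dw\,dp=\iint\psi(p)\psi'(p')\Gamma_L(p,p')\,dp'\,dp.$$
Define $\mathcal B_\infty$ and $\Gamma_\infty$ in the same way with $J=1$. Then $\Gamma_\infty$ is the density of two $\rho$-correlated standard Gaussian vectors. We have $\Gamma_L\to\Gamma_\infty$ locally uniformly and in $L^1$, and
$$\Gamma_L(p,p')\le\Gamma_\infty(p,p')\le C\exp\Big(-\frac{|p|^2+|p'|^2}{2(1+r)}\Big).\tag{A.2}$$

Suppose that the lemma fails along a sequence $L\to\infty$. Then there are functions $\psi^L$ with
$$\mathcal B_L(\psi^L,\psi^L)\le\kappa\,\mathcal B_L(1,1),$$
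none of which agrees almost everywhere on the strip $S_L=\{|y|<L\}$ with a function $\operatorname{sgn}\langle a,\cdot\rangle$. We pass to subsequences freely.

**Step 1: choosing the half-plane.** Let $\psi$ be a weak-$*$ limit of the $\psi^L$. As in Theorem 3.3(i), $\mathcal B_\infty(\psi,\psi)\le\kappa$.

The form $\mathcal B_\infty$ splits over the odd and even parts of $\psi$. By Hermite expansion, the even part contributes a positive amount unless it vanishes. By Lemma 2.1, the odd part contributes at least $\kappa$, with equality only for a function $\operatorname{sgn}\langle a_\infty,\cdot\rangle$. So $\psi=\operatorname{sgn}\langle a_\infty,\cdot\rangle$, and $\psi^L\to\psi$ in $L^1_{\rm loc}$.

Let $\chi(p)=\max\{0,1-|p|\}$, and let $a=a_L$ be the unit vector in the direction of $\int\psi^L(p)\chi(p)\,p\,dp$. Then $a_L\to a_\infty$. We use the orthonormal coordinates $\eta=\langle a,p\rangle$ and $\xi=\langle a^\perp,p\rangle$.

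Put $g=(\operatorname{sgn}\eta-\psi^L)/2$ on $S_L$, and $g=0$ elsewhere. Then $g=|g|\operatorname{sgn}\eta$ almost everywhere, $|g|\le1$, and $g\to0$ in $L^1_{\rm loc}$. By the choice of $a$,
$$\int g\,\xi\,\chi\,dp=0.\tag{A.3}$$

Since $J_L$ is even in $w$, we have $\mathcal B_L(g,\operatorname{sgn}\eta)=-\int|g|\lambda\,dp$, where
$$\lambda(p)=\phi_2(p)\int_{s|\langle a,w\rangle|<r|\eta|}\phi_2(w)J_L(p,w)\,dw .$$
Expanding $\psi^L=\operatorname{sgn}\eta-2g$ and using (3.1), we obtain
$$\zeta^2:=\int|g|\lambda\,dp\le-\mathcal B_L(g,g).\tag{A.4}$$
Here $\zeta>0$, because $\lambda>0$ almost everywhere on $S_L$ and $g$ is not null. Also $\zeta\to0$, because $\lambda\le\phi_2$.

**Step 2: a uniform bound on $g/\zeta$.** For $p\in S_L$, let $\beta(y)=\min\{1,\sqrt{L^2-y^2}\}$. Restrict the integral defining $\lambda$ to the rectangle $|w_1|\le\beta(y)$, $|w_2|\le1$, on which $|Y|\le L$.

For $w$ uniform on this rectangle, $\langle a,w\rangle$ is symmetric, unimodal and supported in $[-2,2]$. So the slab $s|\langle a,w\rangle|<r|\eta|$ contains a fraction at least $\min\{1,r|\eta|/(2s)\}$ of the rectangle. By (A.1),
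$$\lambda(p)\ge c\,\beta(y)\min\{1,|\eta|\}\,e^{-(1/2+L^{-2})|p|^2}.\tag{A.5}$$

Let $Q$ be a square of the unit grid in the $(y,z)$-plane, and let $n_Q=\max_{p\in Q}|p|$. We claim that
$$\Big(\int_Q|g|\Big)^2\le Cn_Q\int_{Q\cap S_L}|g|\,\beta(y)\min\{1,|\eta|\}.\tag{A.6}$$
Consider a unit segment along which $\eta$ has slope at least $b\in(0,1]$ in absolute value, and let $m\le1$ be the integral of $|g|$ over it. The part of the segment where $|\eta|<x$ has length at most $2x/b$. So on this segment
$$\int|g|\min\{1,|\eta|\}\ge\int_0^{bm/2}(m-2x/b)\,dx=bm^2/4.\tag{A.7}$$

*Case 1.* $Q\subset\{|y|\le L-1\}$. Then $\beta=1$ on $Q$. Apply (A.7) in a coordinate direction in which the slope of $\eta$ is at least $1/\sqrt2$, and use the Cauchy–Schwarz inequality in the other coordinate. This gives (A.6).

*Case 2.* Otherwise, for $L\ge6$ we have $|y|\ge4$ on $Q$. Let $m(y)$ be the integral of $|g|$ over the vertical segment of $Q$ at $y$. If $|a_2|\ge1/(2n_Q)$, then (A.7) applies to this segment with $b=1/(2n_Q)$. If $|a_2|<1/(2n_Q)$, then $|a_1|>1/2$, and $|\eta|\ge2-1/2>1$ throughout $Q$. In both situations,
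$$\int|g|\min\{1,|\eta|\}\,dz\ge\frac{m(y)^2}{8n_Q}.$$
The integral of $1/\beta$ over a subinterval of $(-L,L)$ of length at most 1 is at most $1+\pi$. So $(\int m\,dy)^2\le(1+\pi)\int m^2\beta\,dy$, and (A.6) follows.

Combining (A.4)–(A.6) gives
$$\int_Q|g|\le C\zeta\sqrt{n_Q}\,\exp\big((\tfrac14+\tfrac12L^{-2})n_Q^2\big).$$
Since $r<1$, we can fix $\gamma$ with $\frac14<\gamma<\frac1{2(1+r)}$. Put $v=g/\zeta$. Summing over the squares, we get for all large $L$
$$\int|v(p)|\,e^{-\gamma|p|^2}dp\le C.\tag{A.8}$$

**Step 3: the limit of $v$.** The standard Gaussian measures conditioned on origin-symmetric slabs form a tight family, and $J_L\to1$ locally uniformly. Hence, uniformly on bounded sets,
$$\lambda(p)=(1+o(1))\,\phi(\xi)\phi(\eta)\big(2\Phi(r|\eta|/s)-1\big).$$
On the part of a bounded set where $|\eta|>\sqrt\zeta$, the function $\lambda$ is at least a constant times $\sqrt\zeta$. By (A.4), the integral of $|v|$ over this part is $O(\sqrt\zeta)$. On the remaining part,
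$$\lambda(p)=(1+o(1))\,\frac r{\pi s}\,\phi(\xi)\,|\eta| .$$

Let $u_L(\xi)=\int_{|\eta|\le\sqrt\zeta}v\,d\eta$. Let $m_+$ and $m_-$ be the integrals of $|g|$ over the positive and negative halves of this segment. Since $|g|\le1$ and $g$ has the sign of $\eta$,
$$\int_{|\eta|\le\sqrt\zeta}|g||\eta|\,d\eta\ge\frac{m_+^2+m_-^2}2\ge\frac{(m_+-m_-)^2}2=\frac{\zeta^2u_L(\xi)^2}2 .$$
By the definition of $\zeta$, the functions $u_L$ are therefore bounded in $L^2_{\rm loc}$, and a weak limit $u$ satisfies
$$\frac r{2\pi s}\int u(\xi)^2\phi(\xi)\,d\xi\le1.\tag{A.9}$$

In the coordinates $(\xi,\eta)$, the measures $v\,dp$ have locally bounded total variation by (A.8). They converge, against continuous functions of compact support, to the measure $u(\xi)\,d\xi$ on the line $\eta=0$. In particular, (A.3) gives
$$\int u(\xi)\,\xi\max\{0,1-|\xi|\}\,d\xi=0.\tag{A.10}$$

**Step 4: the contradiction.** The kernel $\Gamma_\infty$ is invariant under simultaneous rotations, so $\Gamma_L\to\Gamma_\infty$ locally uniformly in the coordinates $(\xi,\eta)$ as well. By (A.2), (A.8) and the choice of $\gamma$, the part of $\mathcal B_L(v,v)$ coming from outside a large ball is uniformly small. Hence
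$$\mathcal B_L(v,v)\to\iint u(\xi)u(\xi')\,\Gamma_\infty\big((\xi,0),(\xi',0)\big)\,d\xi\,d\xi'=\frac1{2\pi s}\sum_{n\ge0}\rho^n\hat u_n^2,$$
where $\hat u_n$ are the coefficients of $u$ in the orthonormal Hermite basis. The factor $1/(2\pi s)$ is the density of $(\eta,\eta')$ at the origin. Now (A.4) and (A.9) give
$$1\le\frac1{2\pi s}\sum_{n\ge0}(-\rho^n)\,\hat u_n^2\le\frac r{2\pi s}\sum_{n\ge0}\hat u_n^2\le1 .$$
Since $-\rho^n<r$ for every $n\ne1$, the function $u$ is a nonzero multiple of $\xi$. This contradicts (A.10), and Lemma 3.1 is proved. □
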